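# Stability of Population and Mass Dynamics: A Counterexample and a Corrected Local Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population and mass dynamics solve a resource allocation problem by dividing it among overlapping cliques that exchange mass. The main theorem of Barreiro-Gomez, Quijano and Ocampo-Martinez (Automatica, 2016) asserts that, for every stable game, some convergence factor makes the equilibrium of these dynamics asymptotically stable. This paper shows that the assertion is false. A strictly concave quadratic potential on eleven nodes has an equilibrium that is unstable for every positive convergence factor. A corrected theorem is proved from one summation identity and a compactness argument. It gives local exponential stability for all large convergence factors when the cliques are joined as a tree, the potential is concave with an interior non-degenerate maximizer, and the gains of the mass dynamics are balanced or suitably ordered. The original dynamics satisfy the gain condition whenever there is one intersection node. After the gains are replaced by a constant, the condition holds on every tree.

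*Key words:* Distributed optimization, evolutionary game theory, stability, counterexample

## 1 Introduction

Many allocation problems over networks have to be solved by agents that see only their neighbors. Population games are a natural model for them, because the maximizers of a concave function on a simplex are the Nash equilibria of the game defined by its gradient [9]. In [6], convergence of several population dynamics is established for stable games. In [1], population dynamics are adapted to non-complete graphs, and in [8] convex constraints are handled by a second, dual population.

The method studied here was introduced in [2,3]. Each clique of a graph runs a replicator-type equation, and mass dynamics at the shared nodes move mass between cliques. Theorem 1 of [3] asserts that, for a stable game, some convergence factor $\beta>0$ makes the equilibrium of the coupled system asymptotically stable. Its proof, the only argument known to the present author, uses an entropy function and has two gaps. Outside the feasible set, the lower bound imposed on $\beta$ depends on the state, and its denominator tends to zero near that set. On the feasible set, the sign of the coupling term is supported only by a geometric illustration.

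The aim of this work was a simpler proof of that theorem at full strength. **No such proof exists, because the theorem is false.** Two results are proved instead.

- Theorem 1 is a corrected, local statement for all large $\beta$. It assumes a tree of cliques, an interior non-degenerate equilibrium at which the Hessian is negative semi-definite, and a condition on the gains of the mass dynamics. Its proof constructs no Lyapunov function and uses no result of [3].
- Theorem 2 is a counterexample for every $\beta>0$. It satisfies the assumptions of [3] and all hypotheses of Theorem 1 except the gain condition, which therefore cannot be omitted.

The techniques are classical. The summation in the proof of Theorem 1 is a weighted form of Tellegen's network identity [10], and its weights behave like RC impedances with interlacing poles and zeros [5]. Phase conditions for networks with node and edge dynamics appear in [11]. The separate treatment of bounded and unbounded eigenvalues comes from high-gain feedback theory [12].

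Section 2 fixes the setting and Section 3 recalls the dynamics. Section 4 proves the corrected theorem, Section 5 gives the counterexample, and Section 6 lists what remains open.

### Notation

As in [3], subscripts label nodes and superscripts $p,q$ label populations. Numerical population labels are written in parentheses to distinguish them from powers. Vectors and matrices are bold. An overline denotes complex conjugation, except in the average fitness $\bar F^p$.

## 2 Preliminaries

The strategies $\mathcal S$ are the nodes of a graph covered by at least two cliques $\mathcal S^p$, $p\in\mathcal P$. Put $\mathcal P_j=\{p:j\in\mathcal S^p\}$ and $G(j)=|\mathcal P_j|$. The *intersection nodes* form the set $\mathcal I=\{i:G(i)>1\}$, and $\mathcal I^p=\mathcal I\cap\mathcal S^p$. The *incidence graph* $\mathcal T$ is the bipartite graph on $\mathcal I$ and $\mathcal P$ with an edge $(i,p)$ whenever $i\in\mathcal I^p$. It is assumed connected.

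The game is $\mathbf F=\nabla f$, where $f$ is twice continuously differentiable. The social states form the simplex $\Delta=\{\mathbf x\ge\mathbf 0:\sum_jx_j=m\}$, with tangent space $T\Delta=\{\mathbf z:\sum_jz_j=0\}$. The game is *stable* if $D\mathbf F(\mathbf x)$ is negative semi-definite on $T\Delta$ for all $\mathbf x\in\Delta$.

Population $p$ holds its own copy $\mathbf x^p=(x_j^p)_{j\in\mathcal S^p}$ of the variables in its clique. As in [3, Eq. (3)], it computes its fitness functions from this copy alone. Thus, for every $p\in\mathcal P_j$, the function $F_j$ depends only on the coordinates in $\mathcal S^p$. Its value at $\mathbf x^p$ is written $F_j^p$.

**Assumption 1** *The incidence graph $\mathcal T$ is a tree.*

**Assumption 2** *The point $\mathbf x^*\in\Delta$ is a Nash equilibrium with positive entries, so all $F_j(\mathbf x^*)$ are equal. The matrix $\mathbf A=-D\mathbf F(\mathbf x^*)$ is positive semi-definite, and it is positive definite on $T\Delta$.*

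Assumption 2 holds, for instance, at an interior maximizer with negative definite Hessian. Under Assumption 1, two cliques share at most one node, so $F_i$ depends only on $x_i$ when $i\in\mathcal I$. Since $\mathbf A$ is symmetric,

$$A_{ij}=A_{ji}=0\qquad\text{for } i\in\mathcal I,\ j\ne i.\tag{1}$$

**Lemma 1** *Under Assumption 1, let $c^p$ and $c_i$ be real or complex numbers with $\sum_{p\in\mathcal P}c^p=\sum_{i\in\mathcal I}c_i$. Then exactly one family $(n_i^p)$ on the edges of $\mathcal T$ satisfies $\sum_{i\in\mathcal I^p}n_i^p=c^p$ for all $p$ and $\sum_{p\in\mathcal P_i}n_i^p=c_i$ for all $i$.*

**PROOF.** If all vertex sums vanish, the edge at a leaf carries zero. Deleting leaves one at a time shows that every edge carries zero. Hence the linear map from edge values to vertex sums is injective. Its range lies in the stated hyperplane and fills it, because a tree has one edge fewer than it has vertices. ■

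Two textbook results are used.

- *Lyapunov's indirect method* [7, Chapter 4]. An equilibrium of a $C^1$ vector field is locally exponentially stable if all eigenvalues of the Jacobian have negative real part. It is unstable if some eigenvalue has positive real part.
- *Hurwitz's theorem* [4, Chapter VII], needed only in Section 5. A locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero.

## 3 Population and mass dynamics

### 3.1 Population dynamics

For $p\in\mathcal P$ and $j\in\mathcal S^p$, the population dynamics of [3] are

$$\dot x_j^p=x_j^p\left(F_j^p-\bar F^p-\phi^p\right),\tag{2}$$

where

$$\bar F^p=\frac1{m^p}\sum_{l\in\mathcal S^p}x_l^pF_l^p,\qquad \phi^p=\beta\Big(\frac1{m^p}\sum_{l\in\mathcal S^p}x_l^p-1\Big).$$

The constant $\beta>0$ is the convergence factor, and $m^p$ is the population mass.

### 3.2 Mass dynamics

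Rescale the variables $m_i^p$ of [3] as $n_i^p=m_i^p/|\mathcal I^p|$, so that $m^p=\sum_{i\in\mathcal I^p}n_i^p$. Let $x_i$ be the average of $x_i^p$ over $p\in\mathcal P_i$, and fix $\kappa_i\ge0$ with $\sum_{i\in\mathcal I}\kappa_i=m$. For each edge $(i,p)$ of $\mathcal T$, consider

$$\dot n_i^p=g_i^p\left(x_i-x_i^p-\psi_i\right),\qquad \psi_i=\beta\left(\frac{\sum_{q\in\mathcal P_i}n_i^q}{\kappa_i+(G(i)-1)x_i}-1\right).\tag{3}$$

The *gains* $g_i^p$ are $C^1$ functions of the state that do not depend on $\beta$. Two choices are of interest.

- The *original gains* $g_i^p=n_i^p$ give exactly the mass dynamics of [3, Eq. (7)].
- The *unit gains* $g_i^p=1$ give a modification that uses the same local information. The auxiliary variables $n_i^p$ may then have either sign.

## 4 Stability analysis

The equilibrium under discussion is identified first.

**Proposition 1** *Under Assumptions 1 and 2, there is a unique real family $\mathbf n^*$ such that*

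$$\sum_{i\in\mathcal I^p}n_i^{p*}=m^{p*}:=\sum_{j\in\mathcal S^p}x_j^*,\qquad \sum_{p\in\mathcal P_i}n_i^{p*}=\mu_i:=\kappa_i+(G(i)-1)x_i^*.\tag{4}$$

*The point $x_j^p=x_j^*$, $\mathbf n=\mathbf n^*$, called the social equilibrium, is an equilibrium of (2)–(3) for every $\beta$. If $f$ is strictly concave, there is no other equilibrium at which all $x_j^p$ and $g_i^p$ are positive and $\sum_jx_j^p=m^p$ for all $p$.*

**PROOF.** Both $\sum_pm^{p*}$ and $\sum_i\mu_i$ equal $m+\sum_i(G(i)-1)x_i^*$, so Lemma 1 applies. At the resulting point, $\phi^p=\psi_i=0$, $F_j^p=\bar F^p$ and $x_i^p=x_i$.

Now take any equilibrium of the stated kind. The brackets multiplying $x_j^p$ in (2) and $g_i^p$ in (3) vanish. Summing the latter over $p$ gives $\psi_i=0$, and then $x_i^p=x_i$. The fitness is constant on each clique, hence on $\mathcal S$. The equations $\phi^p=\psi_i=0$ give $\sum_jx_j=m$. Strict concavity yields $\mathbf x=\mathbf x^*$, and Lemma 1 yields $\mathbf n=\mathbf n^*$. ■

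When the gains are positive at the social equilibrium, label each edge $(i,p)$ of $\mathcal T$ with

$$\tau_i^p=\frac{b_i}{g_i^{p*}},\qquad\text{where } b_i=1-\frac1{G(i)}.$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let the gains be positive at the social equilibrium. Suppose that either*

*i) for each $i\in\mathcal I$, the label $\tau_i^p$ does not depend on $p$; or*

*ii) $\mathcal T$ has a vertex, called the root, such that the labels are non-decreasing along every path that starts there.*

*Then the social equilibrium of (2)–(3) is locally exponentially stable for all sufficiently large $\beta$.*

**PROOF.** All coefficients are evaluated at the equilibrium, and stars are omitted. Let $\mathbf z=(\xi_j^p,\nu_i^p)$ be the variation of $(x_j^p,n_i^p)$. The eigenvalue equation of the Jacobian, with eigenvalue $s$, is

$$\frac{s\,\xi_j^p}{x_j}+\sum_{l\in\mathcal S^p}A_{jl}\,\xi_l^p=u^p,\tag{5a}$$

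$$\frac{s\,\nu_i^p}{g_i^p}+\xi_i^p=v_i,\tag{5b}$$

where $u^p$ and $v_i$ are the variations of $-\bar F^p-\phi^p$ and $x_i-\psi_i$. Thus $\mathbf y=(u^p,v_i)$ has the form

$$\mathbf y=\mathbf D\mathbf z-\beta\,\mathbf C\mathbf z,\tag{6}$$

where $\mathbf D$ does not depend on $\beta$ and

$$(\mathbf C\mathbf z)^p=\frac1{m^p}\Big(\sum_{j\in\mathcal S^p}\xi_j^p-\sum_{i\in\mathcal I^p}\nu_i^p\Big),\qquad (\mathbf C\mathbf z)_i=\frac1{\mu_i}\sum_{p\in\mathcal P_i}\left(\nu_i^p-b_i\xi_i^p\right).$$

*Step 1. If $\operatorname{Re}s\ge0$, $\mathbf C\mathbf z=\mathbf 0$, and (5) holds for some vector $\mathbf y$, then $\mathbf z=\mathbf 0$.*

It suffices to show that all $\xi_j^p$ vanish, since Lemma 1 then gives $\nu_i^p=0$. With $e_i^p=\nu_i^p-b_i\xi_i^p$, the condition $\mathbf C\mathbf z=\mathbf 0$ reads

$$\sum_{j\in\mathcal S^p}\frac{\xi_j^p}{G(j)}=\sum_{i\in\mathcal I^p}e_i^p,\qquad \sum_{p\in\mathcal P_i}e_i^p=0.\tag{7}$$

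Suppose first that $s=0$. By (5b), the copies $\xi_i^p$ agree, so they define one vector $\boldsymbol\xi$ indexed by $\mathcal S$. Its entries sum to zero by (7). The entries of $\mathbf A\boldsymbol\xi$ are all equal, by (5a) and connectedness. Hence $\overline{\boldsymbol\xi}^{\top}\mathbf A\boldsymbol\xi=0$, and Assumption 2 gives $\boldsymbol\xi=\mathbf 0$.

Now let $s\ne0$. By conjugation, assume $\operatorname{Im}s\ge0$. There are non-zero weights on the vertices of $\mathcal T$ such that

$$\theta^p=\theta_i(1+s\tau_i^p)\ \text{ on every edge},\qquad \arg\theta^p,\ -\arg\theta_i\in[0,\pi/2).\tag{8}$$

In case i), take all $\theta^p=1$. In case ii), give the root weight $1$ and propagate the equation along the tree. Call $\arg\theta^p$ and $-\arg\theta_i$ the angles of the vertices. The angles at the two ends of an edge add up to the edge angle $\arg(1+s\tau_i^p)\in[0,\pi/2)$, which is non-decreasing away from the root. By induction, the angle of each non-root vertex lies between $0$ and the angle of the edge to its parent. This proves (8).

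Multiply (5a) by $\overline{\xi_j^p}/G(j)$, sum over $j$, and use (7):

$$sE^p+Q^p=u^p\sum_{i\in\mathcal I^p}\overline{e_i^p},\qquad E^p:=\sum_{j\in\mathcal S^p}\frac{|\xi_j^p|^2}{G(j)x_j},\quad Q^p:=\sum_{j,l\in\mathcal S^p}\frac{\overline{\xi_j^p}A_{jl}\xi_l^p}{G(j)}.\tag{9}$$

Here $Q^p\ge0$, because (1) allows the denominator to be replaced by $\sqrt{G(j)G(l)}$.

Put $k_j=A_{jj}+s/x_j$. By (1), equation (5a) at an intersection node is $k_i\xi_i^p=u^p$. Multiplying (5b) by $\theta_ik_i$ therefore gives

$$\theta^pu^p+s\,\theta_ik_i\,\frac{e_i^p}{g_i^p}=\theta_ik_iv_i.$$

Multiply this by $\overline{e_i^p}/s$ and sum over all edges. The right side vanishes by (7), and (9) leaves

$$\sum_{p\in\mathcal P}\theta^pE^p+\sum_{p\in\mathcal P}\frac{\theta^p}{s}\,Q^p+\sum_{i\in\mathcal I}\theta_ik_i\sum_{p\in\mathcal P_i}\frac{|e_i^p|^2}{g_i^p}=0.\tag{10}$$

Both $s$ and $k_i$ lie in the closed first quadrant. By (8), $\operatorname{Re}\theta^p>0$, $\operatorname{Re}(\theta^p/s)\ge0$ and $\operatorname{Re}(\theta_ik_i)\ge0$. The real part of (10) forces every $E^p$ to vanish, which completes Step 1.

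*Step 2. For large $\beta$, every eigenvalue has negative real part.*

Write (5) as $s\mathbf z+\mathbf J\mathbf z=\mathbf B\mathbf y$, where $\mathbf B\mathbf y=(x_ju^p,\ g_i^pv_i)$. The matrices $\mathbf J$ and $\mathbf B$ do not depend on $\beta$, and $\mathbf B$ is injective.

Suppose that, along a sequence $\beta\to\infty$, there are unit eigenvectors $\mathbf z_\beta$ with $\operatorname{Re}s_\beta\ge0$. The Jacobian is affine in $\beta$, so $s_\beta/\beta$ is bounded. Pass to a subsequence on which $\mathbf z_\beta\to\mathbf z\ne\mathbf 0$ and $s_\beta/\beta\to\lambda$, and on which $s_\beta$ either converges or tends to infinity.

If $s_\beta$ converges, then so does $\mathbf y_\beta$. Dividing (6) by $\beta$ gives $\mathbf C\mathbf z=\mathbf 0$ in the limit, contrary to Step 1.

If $|s_\beta|\to\infty$, then $\mathbf y_\beta/s_\beta$ converges to some $\mathbf y=(u^p,v_i)$ with $\mathbf z=\mathbf B\mathbf y$. Dividing (6) by $\beta$ now gives $\lambda\mathbf y=-\mathbf C\mathbf B\mathbf y$. With $g_i=\sum_pg_i^p$, this says

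$$(1+\lambda)m^pu^p=\sum_{i\in\mathcal I^p}g_i^pv_i,\qquad (g_i+\lambda\mu_i)v_i=b_ix_i\sum_{p\in\mathcal P_i}u^p.$$

Since $\operatorname{Re}\lambda\ge0$,

$$\sum_pm^p|u^p|\le\sum_ig_i|v_i|\le\sum_p|u^p|\sum_{i\in\mathcal I^p}b_ix_i.$$

But $\sum_{i\in\mathcal I^p}b_ix_i<m^p$, because $b_i<1$. Hence $\mathbf y=\mathbf 0$ and $\mathbf z=\mathbf 0$, again a contradiction. Lyapunov's indirect method finishes the proof. ■

**Corollary 1** *Under Assumptions 1 and 2, the social equilibrium is locally exponentially stable for all sufficiently large $\beta$ in each of the following cases:*

*a) unit gains, for every choice of $\kappa_i\ge0$ with $\sum_i\kappa_i=m$;*

*b) original gains, with one intersection node and any number of cliques;*

*c) original gains, when one clique $r$ contains all intersection nodes and*

$$\mu_i\ge\sum_{q\in\mathcal P_i\setminus\{r\}}m^{q*}+\max_{q\in\mathcal P_i\setminus\{r\}}m^{q*}\qquad\text{for all } i\in\mathcal I.$$

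**PROOF.** Case a) satisfies i). In case b), $n_i^{p*}=m^{p*}>0$. Take the intersection node as the root. Paths from it have one edge, so ii) holds. In case c), each clique $q\ne r$ is a leaf of $\mathcal T$, so $n_i^{q*}=m^{q*}>0$. By (4), the hypothesis says that $n_i^{r*}\ge n_i^{q*}$ for all $q\in\mathcal P_i\setminus\{r\}$. This is ii) with root $r$. ■

**Remark 1** *Assumption 1 is necessary. If $\mathcal T$ has a cycle, adding $+\varepsilon$ and $-\varepsilon$ alternately to the $n_i^{p*}$ around it preserves (4), so the equilibrium is not isolated. When any two cliques share at most one node, cycles can be removed at the design stage. Choose a spanning tree of $\mathcal T$, and delete $i$ from $\mathcal S^p$ for each discarded edge $(i,p)$. By the argument for (1), no fitness function is affected.* ◇

**Remark 2** *Some non-degeneracy is also necessary. The game $\mathbf F\equiv\mathbf 0$ is stable. With one intersection node, every positive $\mathbf x^*\in\Delta$ gives an equilibrium through (4), so none of these equilibria is asymptotically stable.* ◇

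**Remark 3** *The global attraction asserted at the end of the proof in [3] fails even in case b). Take cliques $\{1,2\}$ and $\{2,3\}$, original gains, and $F_j=-x_j$. Consider solutions with all $x_j^p=\chi$ and both population masses equal to $w>0$. They satisfy*

$$\dot w\le\beta w,\qquad \dot\chi=\chi\,(2\chi/w-1)(\chi-\beta).$$

*If $\chi(0)>\max\{w(0)\exp(\beta),2\beta,2\}$, then $\dot\chi\ge\chi^2/2$ as long as $t\le1$ and the solution exists. Hence it blows up before $t=1$.* ◇

## 5 Instability for every convergence factor

Remark 2 already contradicts the literal statement of [3, Theorem 1], but only through non-uniqueness of the equilibrium. The next result shows that the statement also fails when the equilibrium is unique in the sense of Proposition 1. It uses one of the Routh–Hurwitz inequalities.

**Lemma 2** *Let $c_0s^d+c_1s^{d-1}+\dots+c_d$ be a real polynomial with $d\in\{3,4\}$ and $c_0>0$. If $c_1c_2<c_0c_3$, then it has a root with positive real part.*

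**PROOF.** Normalize $c_0=1$, and multiply by $s$ if $d=3$. If there is no such root, the polynomial equals $(s^2+\alpha s+\gamma)(s^2+\alpha's+\gamma')$ with non-negative coefficients. Then $c_1c_2=(\alpha+\alpha')(\gamma+\gamma'+\alpha\alpha')\ge\alpha\gamma'+\alpha'\gamma=c_3$. ■

**Theorem 2** *There are a graph with eleven nodes whose maximal cliques satisfy Assumption 1, positive numbers $\kappa_i$, and a potential*

$$f(\mathbf x)=-\tfrac12\sum_ja_j(x_j-x_j^*)^2,\qquad a_j>0,\quad \mathbf x^*\in\Delta,$$

*such that the social equilibrium has all coordinates positive and, with the original gains, is unstable for every $\beta>0$.*

This game is a stable full potential game, each $F_j$ depends only on $x_j$, and positive states remain positive while the solution exists. The example therefore lies within the framework of [3].

**PROOF.** *The society.* Start with the four cliques

$$\mathcal S^{(2)}=\{0,1,2\},\qquad\mathcal S^{(3)}=\{1,3\},\qquad\mathcal S^{(4)}=\{1,4\},\qquad\mathcal S^{(5)}=\{0,5\}.$$

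Add a mirror copy on nodes $0,1',\dots,5'$, with the same data, sharing only node $0$. Then $\mathcal T$ is a tree, $\mathcal I=\{0,1,1'\}$, $G(0)=4$ and $G(1)=G(1')=3$. For a number $L\ge1$ to be fixed below, put $\delta=L^{-2}$ and $R=3L+6$, and choose the following data.

| $j$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $x_j^*$ | $\delta$ | $1/2$ | $40L+1/2-\delta$ | $1/2$ | $17/2$ | $R$ |
| $a_j$ | $1$ | $L$ | $L^2$ | $L^2$ | $L^2$ | $1$ |

Take $\kappa_1=\kappa_{1'}=10$ and $\kappa_0=80L+2R-\delta$. Their sum is $m=\sum_jx_j^*$. Omitting stars, the solution of (4) is

$$n_0^{(2)}=40L,\qquad n_0^{(5)}=R+\delta,\qquad n_1^{(2)}=n_1^{(3)}=1,\qquad n_1^{(4)}=9.$$

*The eigenvalue equations.* Let $\operatorname{Re}s>0$ and $k_j=a_j+s/x_j$. Equations (5) become

$$k_j\xi_j^p=u^p,\qquad \nu_i^p=\frac{n_i^p}{s}\left(v_i-\xi_i^p\right).\tag{11}$$

Since $\mathbf F(\mathbf x^*)=\mathbf 0$, the definition of $u^p$ reads

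$$m^pu^p=\sum_jx_ja_j\xi_j^p-\beta\Big(\sum_j\xi_j^p-\sum_i\nu_i^p\Big).$$

On the other hand, (11) gives $m^pu^p=\sum_j(x_ja_j+s)\xi_j^p$. Given (11), relation (6) is therefore equivalent to

$$\Big(1+\frac s\beta\Big)\sum_{j\in\mathcal S^p}\xi_j^p=\sum_{i\in\mathcal I^p}\nu_i^p,\tag{12a}$$

$$\sum_{p\in\mathcal P_i}\left(\nu_i^p-b_i\xi_i^p\right)=\frac{\mu_i}{\beta}\Big(\frac1{G(i)}\sum_{p\in\mathcal P_i}\xi_i^p-v_i\Big).\tag{12b}$$

Look for solutions with $v_0=0$ in which each variable of the mirror copy is the negative of its counterpart. Then (12b) holds automatically at node $0$. The remaining equations split into two independent systems, one for clique $5$ and one for cliques $2,3,4$. A non-zero solution of either, with the other set to zero, gives an eigenvector with eigenvalue $s$.

*The case $0<\beta\le L$.* By (11) and (12a), the system for clique $5$ has a solution with $u^{(5)}=1$ if

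$$\Big(1+\frac s\beta\Big)\Big(\frac1{k_0}+\frac1{k_5}\Big)+\frac{R+\delta}{sk_0}=0,\qquad k_0=1+\frac s\delta,\quad k_5=1+\frac sR.$$

With $\rho=2R\delta/(R+\delta)$, this is

$$s^3+(\beta+\rho)s^2+\beta(\rho+\delta)s+\beta\delta R=0.$$

Since $\rho<2\delta\le2$, it follows that $(\beta+\rho)(\rho+\delta)<3\delta(L+2)=\delta R$. Lemma 2 gives a root with positive real part. This holds for every $L\ge1$.

*The case $\beta\ge L$.* The system for cliques $2,3,4$ is

$$\begin{aligned}
\nu_1^{(2)}&=\left[\Big(1+\frac s\beta\Big)\Big(1+\frac{k_1}{k_2}+\frac{k_1}{k_0}\Big)+\frac{40L\,k_1}{s\,k_0}\right]\xi_1^{(2)},\\
\nu_1^p&=\Big(1+\frac s\beta\Big)\Big(1+\frac{k_1}{k_p}\Big)\xi_1^p\qquad(p=3,4),\\
\sum_{p=2}^4\Big(\nu_1^p-\frac23\xi_1^p\Big)&=\frac{11}\beta\Big(\frac13\sum_{p=2}^4\xi_1^p-v_1\Big).
\end{aligned}\tag{13}$$

Substituting $\nu_1^p$ from (11) leaves four linear equations in $\xi_1^{(2)},\xi_1^{(3)},\xi_1^{(4)},v_1$. Their coefficients are holomorphic on $\operatorname{Re}s>0$.

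Here $k_1=L+2s$, $k_0=1+L^2s$, and $|k_p|\ge L^2$ for $p=2,3,4$. As $L\to\infty$ with $\beta\ge L$, the coefficients therefore converge, locally uniformly in $s$, to those of

$$\nu_1^{(2)}=\Big(1+\frac{40}{s^2}\Big)\xi_1^{(2)},\qquad \nu_1^p=\xi_1^p\quad(p=3,4),\qquad\sum_{p=2}^4\Big(\nu_1^p-\frac23\xi_1^p\Big)=0.$$

The first three limit equations give

$$\xi_1^{(2)}=\frac{s\,v_1}{s^2+s+40},\qquad\xi_1^{(3)}=\frac{v_1}{s+1},\qquad\xi_1^{(4)}=\frac{9v_1}{s+9}.$$

By the fourth, the limit determinant vanishes exactly when

$$\frac{s^2+120}{s(s^2+s+40)}+\frac1{s+1}+\frac9{s+9}=0,$$

that is, when

$$11s^4+38s^3+547s^2+1920s+1080=0.$$

Since $38\cdot547=20786<21120=11\cdot1920$, Lemma 2 applies. Thus the limit determinant has a zero in $\operatorname{Re}s>0$ and is not identically zero.

By Hurwitz's theorem, there is no sequence with $L\to\infty$ and $\beta\ge L$ along which the determinant of (13) is zero-free in that half-plane. Hence $L$ can be fixed so that the determinant has a zero there for every $\beta\ge L$.

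For this $L$, the two cases give an eigenvalue with positive real part for every $\beta>0$. The equilibrium is unstable by Lyapunov's indirect method. ■

## 6 Concluding remarks

Theorem 1 of [3] is false, even for a tree of cliques and a separable, strictly concave quadratic potential with an interior maximizer. Under Assumptions 1 and 2, identity (10) gives local exponential stability for large $\beta$ when the gains are positive and satisfy i) or ii). This covers the original dynamics with one intersection node, and the dynamics with unit gains on any tree.

The corrected theorem is weaker than the statement of [3], as it has to be. Its gain condition is sufficient and is not claimed to be necessary, and the threshold for $\beta$ is not computed. Boundary equilibria, degenerate maximizers, and stable games whose Hessian is negative semi-definite only on $T\Delta$ are not treated.
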